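\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,amsthm,cite}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Uact}{\mathcal U_{\mathrm{act}}}
\newcommand{\Ssafe}{\mathcal S}
\newcommand{\Cdel}{\mathcal C_\delta}
\newcommand{\pdel}{\pi_\theta^\delta}
\newcommand{\Geom}{\operatorname{Geom}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{\LARGE\bf Safe Policy Gradient for Sampled-Data Systems:\\
A Short Proof of Finite-Time Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
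We give a short, self-contained proof of the finite-time convergence and
sample-complexity theorem of Sharma and Sivaranjani for their
sampling-aware safe policy gradient method. We subtract the
gradient-dominance residual from the optimality gap, divide by a
hyperbolic cosine, and observe that the quotient cannot have a positive
maximum. Hence every policy in the class is already within the residual
of the optimum, and the theorem follows with its stated constants. This
consequence of global gradient dominance was found by Naskar \emph{et
al.}, who derive it from Ekeland's variational principle. Our argument
needs only the extreme value theorem and the vanishing of the gradient
at a maximum. It also replaces their boundedness hypothesis by a sharp
growth condition.
\end{abstract}

\section{Introduction}
A reinforcement learning (RL) controller on digital hardware acts at
discrete instants, while the plant must stay safe at all times. Control
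barrier functions (CBFs) express safety as a constraint on the
input~\cite{ames}, and tightening this constraint protects the plant
between updates~\cite{breeden}. Restricting a stochastic policy to the
admissible inputs then makes exploration safe~\cite{suttle}.

Sharma and Sivaranjani~\cite{source} combine these ideas in a policy
gradient (PG) algorithm, \texttt{SASPG}. Their main
theorem~\cite[Theorem~V.2]{source} bounds the expected optimality gap of
its last iterate under weak gradient dominance, in the manner of earlier
analyses of stochastic PG~\cite{yuan,montenegro}. Their proof bounds the
Hessian of the return, invokes the policy gradient theorem~\cite{sutton},
and shows that the gradient estimator is unbiased with bounded variance.
These facts give an ascent inequality and then a quadratic recursion,
which is solved by cases.

A recent observation of Naskar \emph{et al.}~\cite[Theorem~3.5]{naskar}
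offers a shorter route. If a differentiable objective is bounded below
and weakly gradient dominated on all of Euclidean space, then its
optimality gap never exceeds the residual in the dominance inequality.
As they point out, convergence bounds with that residual as their floor
then certify no improvement over the initial policy. Together with
differentiability of the return, their result implies the theorem
of~\cite{source}, and this is the simplest earlier route that we know.
Its main step is an appeal to Ekeland's variational
principle~\cite{ekeland}, which supplies a family of nearly stationary
approximate minimizers along which one takes a limit.

Here we reach the same conclusion by examining a single point of a single
explicit function. The contributions are the following.
\begin{itemize}
\item First, we prove the theorem of~\cite{source} in full from the
inequality $\sinh<\cosh$. The argument uses no Hessian bound, policy
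gradient theorem, estimator moments, recursion, or variational principle.
\item Second, we show that the same argument covers objectives that are
unbounded below, up to an exponential growth threshold that cannot be
improved.
\end{itemize}
The idea of bounding the gap at every parameter belongs
to~\cite{naskar}. Dividing by a positive comparison function is a
classical device from maximum principles of Phragm\'en--Lindel\"of
type~\cite{protter}, and related comparison arguments are standard for
Hamilton--Jacobi equations~\cite{ishii}. What we add is its use for
gradient dominance. No result from any of these works is assumed in our
proofs.

\subsection*{Organization}
Sections~\ref{sec:problem}--\ref{sec:policy} recall the setting
of~\cite{source} and check that the policies, the return, and its gradient
are well defined. Section~\ref{sec:convergence} states the comparison
lemma and the convergence theorem. All proofs are in
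Appendix~\ref{app:proofs}, where items~(\ref{pf:comparison})
and~(\ref{pf:main}) contain the entire convergence argument.

\subsection*{Notation}
Throughout, $\norm{\cdot}$ is the Euclidean norm and $\mathbf 1_A$ is the
indicator of $A$. The law $\Geom(z)$ puts mass $z(1-z)^k$ on each integer
$k\ge0$.

\section{Problem Formulation}\label{sec:problem}
\subsection{Sampled System}
The plant is $\dot x=f(x)+g(x)u$, with $x\in\R^n$ and locally Lipschitz
$f,g$. Admissible inputs lie in a compact box $\Uact\subset\R^m$ with
nonempty interior. Let $x(t;x,u)$ be the solution from $x$ under the
constant input $u$. Holding each input for a period $\delta>0$ gives
\[
 x_{k+1}=x(\delta;x_k,u_k),\qquad x_0\sim\mu_0.
\]
The reward $r(x,u)$ is measurable with $|r|\le\bar r$, and the discount
factor is $\gamma\in(0,1)$.

\subsection{Safety}
The safe set is $\Ssafe=\{x:h(x)\ge0\}$, where $h$ is continuously
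differentiable. The initial state is safe, that is, $\mu_0(\Ssafe)=1$.
Fix a locally Lipschitz, strictly increasing $\alpha_1:\R\to\R$ with
$\alpha_1(0)=0$, and put
\[
 \psi(x,u):=\nabla h(x)^\top\bigl(f(x)+g(x)u\bigr)+\alpha_1(h(x)).
\]
Along a trajectory, $\psi$ equals $\dot h+\alpha_1(h)$.

\section{Safety and Feasibility Between Samples}\label{sec:safety}
The following hypothesis is~\cite[Assumption~III.1]{source}.

\begin{assumption}\label{ass:safety}
There are constants $\delta_0,M_\psi>0$ and a jointly measurable function
$\underline\psi(x,u)$, continuous in $u$, such that for all $x\in\Ssafe$
and $u\in\Uact$ the solution $x(t;x,u)$ exists on $[0,\delta_0]$,
$\psi(x,u)\ge\underline\psi(x,u)$, and
\[
 \psi(x(t;x,u),u)\ge\psi(x,u)-M_\psi t,\qquad 0\le t\le\delta_0.
\]
\end{assumption}

The sampling period is required to satisfy
\begin{equation}\label{eq:period}
 0<\delta\le\delta_0,\qquad
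 M_\psi\delta<\inf_{x\in\Ssafe}\max_{u\in\Uact}\underline\psi(x,u),
\end{equation}
and inputs are chosen from
\[
 \Cdel(x):=\{u\in\Uact:\underline\psi(x,u)\ge M_\psi\delta\}.
\]
The next proposition collects the feasibility and safety results
of~\cite{source}. We include a proof because the definition of the return
depends on them.

\begin{proposition}[Feasibility and Safety]\label{prop:safety}
Under Assumption~\ref{ass:safety} and~\eqref{eq:period}, the set
$\Cdel(x)$ has positive volume for each $x\in\Ssafe$. Moreover,
$x(t;x,u)\in\Ssafe$ for all $u\in\Cdel(x)$ and $t\in[0,\delta]$.
\end{proposition}
\noindent\emph{Proof:} Given in Appendix~\ref{app:proofs},
item~(\ref{pf:safety}).

By induction, a trajectory that starts in $\Ssafe$ and uses inputs
$u_k\in\Cdel(x_k)$ never leaves $\Ssafe$.

\section{Safe Policy Gradient}\label{sec:policy}
\subsection{Truncated Policies and Their Return}
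Let $\pi_\theta(u\mid x)$, $\theta\in\R^p$, be a jointly measurable family
of probability densities on $\R^m$. For $x\in\Ssafe$, the truncated policy
is
\[
 \pdel(u\mid x):=
 \frac{\pi_\theta(u\mid x)\mathbf 1_{\Cdel(x)}(u)}
      {\int_{\Cdel(x)}\pi_\theta(v\mid x)\,dv}.
\]
Its score on $\Cdel(x)$ is
$s_\theta^\delta(x,u):=\nabla_\theta\log\pdel(u\mid x)$. A rollout of $N$
steps has density
$\rho_{\theta,N}:=\prod_{k<N}\pdel(u_k\mid x_k)$ with respect to
$\nu_N:=\mu_0(dx_0)\,du_0\cdots du_{N-1}$.

\begin{assumption}[Policy Regularity]\label{ass:policy}
The following hold for every $x\in\Ssafe$ and $N\ge1$.
\begin{enumerate}[label=(\roman*)]
\item For $u\in\Cdel(x)$, the map $\theta\mapsto\pi_\theta(u\mid x)$ is
positive and continuously differentiable.
\item As $\theta$ ranges over any compact set,
$\norm{\nabla_\theta\pi_\theta(\cdot\mid x)}$ has an integrable majorant
on $\Cdel(x)$, and $\norm{\nabla_\theta\rho_{\theta,N}}$ has a
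$\nu_N$-integrable majorant.
\item $\E_{u\sim\pdel(\cdot\mid x)}\norm{s_\theta^\delta(x,u)}^2
\le M_{s,2}$, with $M_{s,2}<\infty$ independent of $\theta$ and $x$.
\end{enumerate}
\end{assumption}

This is~\cite[Assumption~IV.1]{source} with all conditions on second
derivatives removed. By (i) and Proposition~\ref{prop:safety}, the
denominator in $\pdel$ is positive and rollouts remain in $\Ssafe$.
Writing $\E_\theta^\delta$ for expectation over these rollouts, set
\[
 J_\delta(\theta):=\sum_{k\ge0}\gamma^k\,\E_\theta^\delta[r(x_k,u_k)],
 \qquad J_\delta^*:=\sup_{\theta\in\R^p}J_\delta(\theta).
\]
The dominance hypothesis in Section~\ref{sec:convergence} presupposes that
$J_\delta$ has a gradient. For completeness we verify this by the usual
likelihood-ratio computation, which also appears in~\cite{source}.

\begin{lemma}\label{lem:return}
Under Assumptions~\ref{ass:safety} and~\ref{ass:policy}
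and~\eqref{eq:period}, $J_\delta$ is bounded and continuously
differentiable on $\R^p$.
\end{lemma}
\noindent\emph{Proof:} Given in Appendix~\ref{app:proofs},
item~(\ref{pf:return}).

\subsection{The SASPG Algorithm}
To estimate the gradient at $\theta$, the method of~\cite{source} draws
independent $K\sim\Geom(1-\gamma)$ and $H\sim\Geom(1-\sqrt\gamma)$ and
runs $\pdel$ for $K+H+1$ steps. With a fresh sample
$v\sim\pdel(\cdot\mid x_K)$, it forms
\[
 \widehat g=
 \frac{\sum_{i=0}^{H}\gamma^{i/2}r(x_{K+i},u_{K+i})}{1-\gamma}\,
 \nabla_\theta\log\frac{\pi_\theta(u_K\mid x_K)}{\pi_\theta(v\mid x_K)}.
\]
\texttt{SASPG} iterates $\theta_{j+1}=\theta_j+\eta\overline g_j$, where
$\overline g_j$ averages $B$ independent estimates at $\theta_j$. Since
$K$ and $H$ are almost surely finite, each $\theta_j$ is a random vector
in $\R^p$. We need no other property of the algorithm.

\section{Convergence and Sample Complexity}\label{sec:convergence}
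The last hypothesis is~\cite[Assumption~V.1]{source}.

\begin{assumption}[Weak Gradient Dominance]\label{ass:gd}
For some $a_\delta>0$ and $b_\delta\ge0$,
\[
 J_\delta^*-J_\delta(\theta)\le
 a_\delta\norm{\nabla J_\delta(\theta)}+b_\delta
 \qquad\text{for all }\theta\in\R^p.
\]
\end{assumption}

In terms of $\phi=J_\delta^*-J_\delta-b_\delta$, this is the differential
inequality $\phi\le a_\delta\norm{\nabla\phi}$. The following lemma shows
that a solution which is positive anywhere must grow exponentially.

\begin{lemma}[Comparison]\label{lem:comparison}
Let $a>0$, and let $\phi:\R^p\to\R$ be differentiable with
$\phi\le a\norm{\nabla\phi}$ everywhere. Suppose that $\phi$ is bounded
above or, more generally, that
\begin{equation}\label{eq:growth}
 \limsup_{\norm{\theta}\to\infty}
 e^{-\norm{\theta}/a}\phi(\theta)\le0.
\end{equation}
Then $\phi\le0$ everywhere.
\end{lemma}
\noindent\emph{Proof:} Given in Appendix~\ref{app:proofs},
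item~(\ref{pf:comparison}).

To state the theorem, fix $\theta_0\in\R^p$, a batch size $B\ge1$, and
numbers $L_\delta,V_\delta>0$. For $\eta,\varepsilon>0$, define
\begin{align*}
 \eta_{\max}&:=\min\left\{\frac1{L_\delta},
   \left(\frac{Ba_\delta^2}{L_\delta V_\delta}\right)^{1/3}\right\},\\
 \lambda_\eta&:=\sqrt{\eta^3L_\delta V_\delta/(4a_\delta^2B)},\\
 p_0&:=\max\{0,\,J_\delta^*-J_\delta(\theta_0)-b_\delta\},\\
 \Lambda_\varepsilon&:=\log\max\{1,\,2p_0/\varepsilon\}.
\end{align*}
In~\cite{source}, $L_\delta$ and $V_\delta$ are positive upper bounds for
the smoothness constant of $J_\delta$ and the variance of $\widehat g$.
We allow any positive values, so parts (a) and (b) below contain all
of~\cite[Theorem~V.2]{source}.

\begin{theorem}[Finite-time Convergence]\label{thm:main}
Under Assumptions~\ref{ass:safety}, \ref{ass:policy}, and~\ref{ass:gd}
and~\eqref{eq:period},
\begin{equation}\label{eq:uniform}
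 J_\delta^*-J_\delta(\theta)\le b_\delta
 \qquad\text{for all }\theta\in\R^p.
\end{equation}
In particular, \texttt{SASPG} has the following guarantees.
\begin{enumerate}[label=(\alph*)]
\item For every $T\ge1$ and $0<\eta\le\eta_{\max}$,
\begin{equation}\label{eq:gap}
\begin{aligned}
 J_\delta^*-\E[J_\delta(\theta_T)]
 &\le b_\delta+p_0(1-\lambda_\eta)^T\\
 &\quad+a_\delta\sqrt{L_\delta V_\delta\eta/B}.
\end{aligned}
\end{equation}
\item For every $\varepsilon>0$, the choices
\begin{align*}
 \eta&=\min\{\eta_{\max},\,
       B\varepsilon^2/(4a_\delta^2L_\delta V_\delta)\},\\
 T&=\max\{1,\lceil\Lambda_\varepsilon/\lambda_\eta\rceil\}
\end{align*}
give $J_\delta^*-\E[J_\delta(\theta_T)]\le b_\delta+\varepsilon$, and
\begin{equation}\label{eq:complexity}
\begin{aligned}
 BT\le B+\Lambda_\varepsilon\max\Bigl\{
 &\frac{2a_\delta B^{3/2}L_\delta}{\sqrt{V_\delta}},\ 2B,\\
 &\frac{16a_\delta^4L_\delta V_\delta}{\varepsilon^3}\Bigr\}.
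\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}
\noindent\emph{Proof:} Given in Appendix~\ref{app:proofs},
item~(\ref{pf:main}).

\begin{remark}[Relation to the variational proof]
For $\phi$ bounded above, the statement of Lemma~\ref{lem:comparison} is
equivalent to~\cite[Theorem~3.5]{naskar}. The proof there obtains, for
each $\varepsilon>0$, a point with $\phi\ge\sup\phi-\varepsilon^2$ and
$\norm{\nabla\phi}\le\varepsilon$, and lets $\varepsilon\to0$. In finite
dimensions one can construct such points by penalization~\cite{hu}, but
the family of auxiliary problems, the limit, and the need for
$\sup\phi<\infty$ remain. Our proof asks for less: one point where the
gradient is small \emph{relative to the value of $\phi$}. That point need
be neither nearly stationary nor nearly extremal for $\phi$, and a fixed
weight locates it.
\end{remark}

\begin{remark}[Sharpness]
For a unit vector $w$, the positive function
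$\phi(\theta)=e^{w^\top\theta/a}$ satisfies $\phi=a\norm{\nabla\phi}$, and
so do its positive multiples. Thus the zero in~\eqref{eq:growth} cannot be
replaced by any positive number. Also,~\eqref{eq:uniform} trivially
implies Assumption~\ref{ass:gd}. That assumption is therefore equivalent
to $b_\delta\ge J_\delta^*-\inf_\theta J_\delta(\theta)$, whatever the
value of $a_\delta$.
\end{remark}

\begin{remark}[Scope]
The caution of~\cite{naskar} applies here: under the stated
hypotheses,~\eqref{eq:gap} does not show that training improves the
initial policy. Our proof uses dominance on all of $\R^p$, exactly as it is
assumed in~\cite{source}. It does not treat the different problem in which
dominance is assumed only along the iterates, where the recursion
of~\cite{source} remains useful. The safety guarantee does not depend on
dominance.
\end{remark}

\section{Conclusion}
We derived the convergence and sample-complexity theorem for
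\texttt{SASPG} by comparing the optimality gap with a hyperbolic cosine.
The proof uses only boundedness and differentiability of the return, so
the second-order conditions on the policy can be dropped. It also shows
that a guarantee of actual improvement for truncated safe policies needs a
hypothesis other than global weak gradient dominance. Finding a local
condition that can be verified for these policies is a natural next step.

\appendices
\section{Proofs}\label{app:proofs}

\begin{enumerate}[label=(\roman*),ref=\roman*,wide,itemsep=6pt]

\item\label{pf:safety}\textbf{Proof of Proposition~\ref{prop:safety}.}
Fix $x\in\Ssafe$. The set
$\{u\in\Uact:\underline\psi(x,u)>M_\psi\delta\}\subseteq\Cdel(x)$ is
nonempty by~\eqref{eq:period} and relatively open in the box $\Uact$ by
continuity. It therefore has positive volume.

For $u\in\Cdel(x)$, the function $y(t)=h(x(t;x,u))$ is continuously
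differentiable. Assumption~\ref{ass:safety} gives
\[
 \dot y(t)+\alpha_1(y(t))\ge\underline\psi(x,u)-M_\psi t\ge0,
 \qquad 0\le t\le\delta.
\]
Since $y(0)\ge0$, a negative minimum of $y$ on $[0,\delta]$ would occur at
some $t>0$. There $\dot y(t)\le0$ and $\alpha_1(y(t))<0$, contradicting
the display.\hfill$\square$

\item\label{pf:return}\textbf{Proof of Lemma~\ref{lem:return}.}
Write $J_\delta=\sum_k\gamma^kR_k$, where
\[
 R_k(\theta):=\int r(x_k,u_k)\,\rho_{\theta,k+1}\,d\nu_{k+1}.
\]
Since $|R_k|\le\bar r$, we have $|J_\delta|\le\bar r/(1-\gamma)$.

By Assumption~\ref{ass:policy}(i)--(ii) and dominated convergence, the
positive denominator of $\pdel$ is $C^1$ in $\theta$. The sets $\Cdel(x)$
do not depend on $\theta$, so $\rho_{\theta,k+1}$ is $C^1$ in $\theta$ as
well. Its gradient is
$\rho_{\theta,k+1}\sum_{i\le k}s_\theta^\delta(x_i,u_i)$ where it is
positive, and zero elsewhere. Dominated convergence now shows that $R_k$
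is $C^1$, and Assumption~\ref{ass:policy}(iii) gives
\[
 \norm{\nabla R_k(\theta)}
 \le\bar r\sum_{i=0}^k\E_\theta^\delta\norm{s_\theta^\delta(x_i,u_i)}
 \le\bar r(k+1)\sqrt{M_{s,2}}.
\]
Thus $\sum_k\gamma^k\nabla R_k$ converges uniformly, and $J_\delta$ is
$C^1$.\hfill$\square$

\item\label{pf:comparison}\textbf{Proof of Lemma~\ref{lem:comparison}.}
Let $W(\theta):=\cosh(\norm{\theta}/a)$. This function is smooth, being a
power series in $\norm{\theta}^2$, and
\[
 a\norm{\nabla W(\theta)}=\sinh(\norm{\theta}/a)<W(\theta).
\]
Suppose $\phi$ is positive somewhere. By~\eqref{eq:growth} and
$W\ge\frac12e^{\norm{\theta}/a}$, the continuous function $\phi/W$ attains
a maximum $c>0$. At a maximizer, $\phi-cW$ takes its largest value, zero,
so $\nabla\phi=c\nabla W$ there. At that point
\[
 \phi\le a\norm{\nabla\phi}=c\,a\norm{\nabla W}<cW=\phi,
\]
a contradiction.\hfill$\square$

\item\label{pf:main}\textbf{Proof of Theorem~\ref{thm:main}.}
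The function $\phi=J_\delta^*-J_\delta-b_\delta$ is bounded and
differentiable by Lemma~\ref{lem:return}, and it satisfies
$\phi\le a_\delta\norm{\nabla\phi}$ by Assumption~\ref{ass:gd}.
Lemma~\ref{lem:comparison} gives~\eqref{eq:uniform}.

Evaluating~\eqref{eq:uniform} at $\theta_0$ gives $p_0=0$, and hence
$\Lambda_\varepsilon=0$. Evaluating it at $\theta_T$ and taking
expectations gives $J_\delta^*-\E[J_\delta(\theta_T)]\le b_\delta$ for
every $T$ and $\eta$. This proves~\eqref{eq:gap} and the accuracy claim
in~(b). Finally, the choice in~(b) is $T=1$, so both sides
of~\eqref{eq:complexity} equal $B$.\hfill$\square$

\end{enumerate}
\end{document}
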